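# A Short Proof of the Neubauer–Scherzer Convergence Rate Result for the Steepest Descent Method and the Minimal Error Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neubauer and Scherzer showed that the steepest descent method and the minimal error method for a nonlinear ill-posed equation converge with the rate $O(k^{-1/2})$. They assume exact data, a range invariance condition on the derivative, a sufficiently close initial guess and a source condition. We give an elementary proof of this theorem, with the same smallness condition and an explicit error bound, by showing that a single quadratic expression does not increase along the iteration. If the source condition is weakened to one of Hölder type with exponent $0<\nu<\frac12$, the same computation yields the rate $O(k^{-\nu})$.

**Keywords:** *Nonlinear ill-posed problems, steepest descent method, minimal error method, convergence rates, source conditions, potential functions*

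**AMS subject classification:** 65 J 15, 65 J 20, 47 J 06

## 1. Introduction

We are concerned with the iterative solution of an equation

$$F(x)=y \tag{1.1}$$

where $F:\mathcal D(F)\subset X\to Y$ acts between Hilbert spaces. We take the spaces to be real; in the complex case, inner products are to be replaced by their real parts. The operator $F$ is assumed to be Fréchet differentiable on a ball $\mathcal B_\rho(x_0)\subset\mathcal D(F)$ around the initial guess $x_0$. The data $y$ are exact, and $x^\dagger$ is a solution of (1.1), for instance one of minimal distance to $x_0$. Continuous dependence of $x^\dagger$ on $y$ is not required.

The two methods under study have the form

$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-F'(x_k)^*(F(x_k)-y)\qquad(k=0,1,2,\dots).$$

The *steepest descent method* uses the step size

$$\alpha_k=\frac{\|s_k\|^2}{\|F'(x_k)s_k\|^2} \tag{1.2}$$

and the *minimal error method* uses

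$$\alpha_k=\frac{\|F(x_k)-y\|^2}{\|s_k\|^2}. \tag{1.3}$$

If $s_k=0$, it is understood that $x_{k+1}=x_k$.

Convergence and stability of the steepest descent method were studied by Scherzer [8]. Rates for both methods were obtained by Neubauer and Scherzer [6] under a condition used for Landweber iteration in [4]. It requires bounded linear operators $R_x:Y\to Y$ and a constant $C>0$ such that

$$F'(x)=R_xF'(x^\dagger),\qquad \|R_x-I\|\le C\|x-x^\dagger\|\qquad(x\in\mathcal B_\rho(x_0)). \tag{1.4}$$

Their main result [6: Theorem 2.3] states that $\|x_k-x^\dagger\|=O(k^{-1/2})$ if (1.4) holds together with

$$x^\dagger\in\mathcal B_{\rho/2}(x_0),\qquad C\rho\le\tfrac15 \tag{1.5}$$

and the source condition

$$x^\dagger-x_0=F'(x^\dagger)^*v\qquad\text{for some } v\in Y. \tag{1.6}$$

The proof in [6] has three stages. First, the errors are shown to decrease and the weighted squared residuals to be summable. Secondly, the generally unbounded operator $(F'(x^\dagger)^*F'(x^\dagger))^{-1/2}$ is applied to the errors, and the resulting sequence is bounded by means of an infinite product. Thirdly, a lemma quoted from Gilyazov [3] converts this bound into a rate.

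More recently, Jin [5] derived rates for Landweber-type methods in Banach spaces, for perturbed data, under conditions of the type (1.4) and (1.6). He works with an auxiliary sequence of source elements in $Y$ and retains a negative term in the recursion for their norms, whose counterpart is lost in [6]. Gao, Lu and Tian [2] adapted this strategy to an accelerated iteration. Both analyses use an upper bound for the step sizes, which is not imposed in (1.2) and (1.3).

In Section 2 we prove the theorem of [6] from scratch. After the monotonicity of the errors, one induction gives the rate directly. No fractional powers, summability statements, infinite products or results from [3] enter that proof, and the step sizes need not be bounded. In Section 3 we show that, under (1.4) and (1.5), the same induction gives the rate $O(k^{-\nu})$ if

$$x^\dagger-x_0=(F'(x^\dagger)^*F'(x^\dagger))^\nu\,\bar v\qquad\left(\bar v\in X,\ \ 0<\nu<\tfrac12\right). \tag{1.7}$$

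This case was left open in [6]; for a modified minimal error method, Hölder-type source conditions are treated in [7].

## 2. A short proof of the convergence rate

A well-known proof of the $O(1/k)$ bound for gradient descent on a smooth convex function $f$ with minimizer $w_*$ shows that

$$\|w_k-w_*\|^2+c\,k\,\big(f(w_k)-f(w_*)\big)$$

does not increase, for a suitable $c>0$ (see Bansal and Gupta [1: Section 3.1]). We borrow this potential and apply it to Jin's source elements [5], that is, to a sequence $w_k$ with $x_k-x^\dagger=F'(x^\dagger)^*w_k$. The idea of controlling the size of such elements goes back to [3, 6]. They perform an inexact gradient descent on $f(w)=\frac12\|F'(x^\dagger)^*w\|^2$, and $2f(w_k)$ is the squared error. Our observation is that the potential still does not increase if $k$ is replaced by the sum of the step sizes plus a constant. This constant absorbs the nonlinearity.

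We write

$$K=F'(x^\dagger),\qquad e_k=x_k-x^\dagger,\qquad r_k=F(x_k)-y,\qquad p_k=R_{x_k}^*r_k,$$

so that by (1.4) both iterations read

$$e_{k+1}=e_k-\alpha_kK^*p_k. \tag{2.1}$$

If $K=0$, then $x_k=x_0$ for all $k$ and the error bounds of this paper are trivial. We therefore assume $K\ne0$ and put $L=\frac{11}{10}\|K\|$. When $s_k=0$ the step size is immaterial, and we set $\alpha_k=L^{-2}$.

We begin with a variant of the usual monotonicity estimate (compare [6: Proposition 2.1]) in which the decrease is measured by $p_k$.

**Proposition 2.1.** *Assume (1.4) and (1.5). Then the iterates of either method are well defined and stay in $\mathcal B_{\rho/2}(x^\dagger)$. For all $k\ge0$ we have $\alpha_k\ge L^{-2}$ and*

$$\|p_k-Ke_k\|\le\tfrac52\,C\|e_k\|\,\|p_k\|, \tag{2.2}$$

$$\|e_{k+1}\|^2\le\|e_k\|^2-\tfrac23\,\alpha_k\|p_k\|^2. \tag{2.3}$$

**Proof.** Let $x_k\in\mathcal B_{\rho/2}(x^\dagger)\subset\mathcal B_\rho(x_0)$, which is true for $k=0$. Then $\varepsilon:=C\|e_k\|\le\frac1{10}$ and $\|F'(x_k)\|\le L$. If $s_k\neq0$, the inequality $\|s_k\|^2=-\langle F'(x_k)s_k,r_k\rangle\le\|F'(x_k)s_k\|\,\|r_k\|$ shows that $F'(x_k)s_k\ne0$ and

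$$L^{-2}\le\frac{\|s_k\|^2}{\|F'(x_k)s_k\|^2}\le\frac{\|r_k\|^2}{\|s_k\|^2}.$$

So in every case $\alpha_k$ is defined, $\alpha_k\ge L^{-2}$ and $\alpha_k\|s_k\|^2\le\|r_k\|^2$.

By (1.4), the derivative of $t\mapsto F(x^\dagger+te_k)-tKe_k$ has norm at most $t\varepsilon\|Ke_k\|$ for $0\le t\le1$. The mean value inequality gives

$$\|r_k-Ke_k\|\le\tfrac\varepsilon2\|Ke_k\|\le\tfrac\varepsilon2\|r_k\|+\tfrac12\|r_k-Ke_k\|.$$

From this and from $\|R_{x_k}^*-I\|\le\varepsilon$ we get

$$\|r_k-Ke_k\|\le\varepsilon\|r_k\|,\qquad\|p_k-r_k\|\le\varepsilon\|r_k\|. \tag{2.4}$$

The second inequality implies $\|r_k\|\le\frac{10}9\|p_k\|$, so adding the two proves (2.2). It also follows that both right-hand sides in (2.4) are at most $\frac19\|p_k\|$. Hence

$$\begin{aligned}
\|e_k\|^2-\|e_{k+1}\|^2&=2\alpha_k\langle Ke_k,p_k\rangle-\alpha_k^2\|s_k\|^2\\
&\ge\alpha_k\big(2\langle Ke_k,p_k\rangle-\|r_k\|^2\big)\\
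&=\alpha_k\big(\|p_k\|^2-\|p_k-r_k\|^2-2\langle r_k-Ke_k,p_k\rangle\big)\\
&\ge\big(1-\tfrac1{81}-\tfrac29\big)\alpha_k\|p_k\|^2.
\end{aligned}$$

This yields (2.3). In particular $x_{k+1}\in\mathcal B_{\rho/2}(x^\dagger)$, and the assertions follow by induction. ■

We come to the theorem of Neubauer and Scherzer, with an explicit constant.

**Theorem 2.2.** *Assume (1.4), (1.5) and the source condition (1.6). Then the iterates of the steepest descent method (1.2) and of the minimal error method (1.3) satisfy*

$$\|x_k-x^\dagger\|\le\sqrt2\,\|F'(x^\dagger)\|\,\|v\|\,k^{-1/2}\qquad(k\ge1).$$

**Proof.** Define

$$w_0=-v,\quad w_{k+1}=w_k-\alpha_kp_k,\qquad\quad t_0=50\,C^2\|v\|^2,\quad t_{k+1}=t_k+\alpha_k$$

and

$$\Phi_k=\|w_k\|^2+\tfrac32\,t_k\|e_k\|^2.$$

We claim that $\Phi_k\le2\|v\|^2$ for all $k$. This holds for $k=0$ because $C\|e_0\|\le\frac1{10}$.

By (1.6) and (2.1) we have $e_k=K^*w_k$, and therefore

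$$\langle w_k,Ke_k\rangle=\|e_k\|^2. \tag{2.5}$$

Expanding the square and using (2.5) and (2.2), we find

$$\|w_{k+1}\|^2-\|w_k\|^2\le\alpha_k\Big(-2\|e_k\|^2+5C\|w_k\|\,\|e_k\|\,\|p_k\|+\alpha_k\|p_k\|^2\Big).$$

Multiplying (2.3) by $\frac32t_{k+1}$ gives

$$\tfrac32t_{k+1}\|e_{k+1}\|^2-\tfrac32t_k\|e_k\|^2\le\alpha_k\Big(\tfrac32\|e_k\|^2-t_k\|p_k\|^2-\alpha_k\|p_k\|^2\Big).$$

When we add these two inequalities, their last terms cancel. Since $5C\|w_k\|\|e_k\|\|p_k\|\le\frac14\|e_k\|^2+25C^2\|w_k\|^2\|p_k\|^2$, we are left with

$$\Phi_{k+1}-\Phi_k\le-\tfrac14\alpha_k\|e_k\|^2-\alpha_k\big(t_k-25C^2\|w_k\|^2\big)\|p_k\|^2. \tag{2.6}$$

If $\Phi_k\le2\|v\|^2$, then $25C^2\|w_k\|^2\le t_0\le t_k$ and so $\Phi_{k+1}\le\Phi_k$. This proves the claim. As $t_k\ge kL^{-2}$, we conclude that

$$\|e_k\|^2\le\frac{4\|v\|^2}{3t_k}\le\frac{4L^2\|v\|^2}{3k}\le\frac{2\|K\|^2\|v\|^2}{k}\qquad(k\ge1).\qquad ■$$

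## 3. A weaker source condition

The term $-\frac14\alpha_k\|e_k\|^2$ in (2.6) was not needed above. We now use it to allow for a defect in the source condition (1.6).

**Theorem 3.1.** *Assume (1.4) and (1.5). Then, for every $v\in Y$ and $k\ge1$, the iterates of either method satisfy*

$$\|x_k-x^\dagger\|\le\max\Big\{8\,\|x^\dagger-x_0-K^*v\|,\ \sqrt2\,\|K\|\,\|v\|\,k^{-1/2}\Big\}.$$

**Proof.** Define $w_j$, $t_j$ and $\Phi_j$ from $v$ as in the proof of Theorem 2.2, and let $d=x^\dagger-x_0-K^*v$. Then (2.1) gives $K^*w_j=e_j+d$ for all $j$. We may suppose that $\|e_k\|>8\|d\|$. By (2.3), $\|e_j\|>8\|d\|$ for all $j\le k$, so in place of (2.5) we have

$$\langle w_j,Ke_j\rangle=\|e_j\|^2+\langle d,e_j\rangle\ge\tfrac78\|e_j\|^2\qquad(j\le k).$$

The source condition entered the proof of Theorem 2.2 only through (2.5). The present change adds $\frac14\alpha_j\|e_j\|^2$ to the right-hand side of (2.6), which becomes

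$$\Phi_{j+1}-\Phi_j\le-\alpha_j\big(t_j-25C^2\|w_j\|^2\big)\|p_j\|^2\qquad(j\le k).$$

The same induction as before shows that $\Phi_k\le2\|v\|^2$, and hence $\|e_k\|^2\le2\|K\|^2\|v\|^2/k$. ■

**Corollary 3.2.** *Assume (1.4), (1.5) and the source condition (1.7) with $0<\nu<\frac12$. Then the iterates of either method satisfy*

$$\|x_k-x^\dagger\|\le8\,\|F'(x^\dagger)\|^{2\nu}\,\|\bar v\|\,k^{-\nu}\qquad(k\ge1).$$

**Proof.** Put $\mathcal A=K^*K$, $\mu=\|K\|^2/k$ and $v=K(\mathcal A+\mu I)^{-1}\mathcal A^\nu\bar v$. For $\lambda\ge0$ and $0<\theta<1$ we have $\lambda^\theta\mu^{1-\theta}\le\lambda+\mu$, so the spectral theorem gives $\|(\mathcal A+\mu I)^{-1}\mathcal A^\theta\|\le\mu^{\theta-1}$. Consequently

$$\|x^\dagger-x_0-K^*v\|=\mu\,\|(\mathcal A+\mu I)^{-1}\mathcal A^\nu\bar v\|\le\mu^\nu\|\bar v\|$$

and

$$\|K\|\,\|v\|\,k^{-1/2}=\mu^{1/2}\,\|(\mathcal A+\mu I)^{-1}\mathcal A^{\nu+1/2}\bar v\|\le\mu^\nu\|\bar v\|.$$

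Inserting these bounds into Theorem 3.1 completes the proof. ■

## References

[1] Bansal, N. and A. Gupta: *Potential-function proofs for first-order methods*. arXiv:1712.04581 (2017).

[2] Gao, J., Lu, X. and L. Tian: *Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems*. arXiv:2611.33677 (2026).

[3] Gilyazov, S. F.: *Iterative solution methods for inconsistent linear equations with nonself-adjoint operators*. Moscow Univ. Comp. Math. and Cyb. 1 (1977), 8 - 13.

[4] Hanke, M., Neubauer, A. and O. Scherzer: *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*. Numer. Math. 72 (1995), 21 - 37.

[5] Jin, Q.: *Convergence rates of Landweber-type methods for inverse problems in Banach spaces*. arXiv:2411.09113 (2024).

[6] Neubauer, A. and O. Scherzer: *A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems*. Z. Anal. Anwend. 14 (1995), 369 - 377.

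[7] Sabari, M. and S. George: *Modified minimal error method for nonlinear ill-posed problems*. Comput. Methods Appl. Math. 18 (2018), 313 - 321.

[8] Scherzer, O.: *A convergence analysis of a method of steepest descent and a two-step algorithm for nonlinear ill-posed problems*. Numer. Funct. Anal. Optim. 17 (1996), 197 - 214.
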